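# Surface area below the sampling resolution: minimax rates for sets of bounded total curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A set $S\subset[0,1]^d$, $d\ge2$, is observed through $n$ independent points drawn inside it, from an unknown density lying between two known positive constants. We estimate the surface area of $\partial S$ under a known bound on its total curvature. This allows corners, cusps, and sheets or gaps much thinner than the spacing $n^{-1/d}$ of the sample. Suppose that transversal crossings lying within distance $t$ of another crossing contribute $O(t^s)$ to Crofton's integral. We prove that the minimax risk has exact order $n^{-2s/(d+1+s(d-1))}$ for $0<s<1$, and $(\ln n/n)^{1/d}$ for $s=1$. A single estimator, for which we have no efficient algorithm, attains all these rates. Over sets of bounded total curvature with rolling radius $\alpha_n$, the risk tends to zero if and only if $\alpha_n n^{2/(d+1)}\to\infty$. The lower bounds require the curvature bound to be large enough and the density bounds to be wide enough.

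## 1 Introduction

Measuring the area of a surface is a classical task of stereology (Baddeley and Vedel Jensen (2005)) and of nonparametric set estimation (Cuevas, Fraiman and Rodríguez-Casal (2007)). In a folded object, much of the area may lie on the walls of narrow gaps. These gaps have little volume, so they are hard to see from points sampled inside the object.

Aaron, Cholaquidis and Fraiman (2022) estimate the area from such points, in any dimension, by means of Crofton's formula. They count the crossings of a line with a union of balls of radius $\varepsilon_n$ around the data, and erase the gaps that close when the radius is multiplied by four. Here $\varepsilon_n$ bounds the Hausdorff distance between the sample and $S$. Their analysis assumes that a ball of radius $\alpha\gg\varepsilon_n$ rolls on both sides of $\partial S$, and that the silhouettes of $S$ have bounded size. Since $\varepsilon_n$ is at least of order $n^{-1/d}$, thinner structures are out of reach.

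This paper determines how much of the area below that resolution can be recovered. We drop the rolling condition and keep an averaged bound on the silhouettes, namely a bound $L$ on the total curvature. Thin parts are measured by $\tau_S(t)$, the contribution to Crofton's integral of transversal crossings that lie within distance $t$ of another crossing. Suppose that $\tau_S(t)\le L(t/w)^s$, with $0<s<1$ and $0<w\le1$. Under the conditions on $L$ and on the density stated in the abstract, the minimax risk has exact order
$$
a_n(s,w)=\min\Big\{1,\ \big(n\,w^{(d+1)/2}\big)^{-\frac{2s}{d+1+s(d-1)}}\Big\},\tag{1}
$$
uniformly in $w$. The critical thickness is therefore $n^{-2/(d+1)}$, which is $n^{-1/2}$ rather than $n^{-1/3}$ in three dimensions. For $w=1$, no bound based only on the Hausdorff distance can be better than $n^{-s/d}$, and (1) improves on this by a power of $n$. For $s=w=1$, a class that contains convex bodies with inradius bounded below, the exact order is $(\ln n/n)^{1/d}$.

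Earlier rates concern sets that are thick at the scale of the sample. Arias-Castro and Rodríguez-Casal (2017) treat planar sets with a fixed rolling radius. Aaron, Cholaquidis and Fraiman (2022) obtain $\varepsilon_n^{1/2}$. In their revised version they also obtain $\varepsilon_n$ when lines meet $\partial S$ a bounded number of times, and $(\ln n/n)^{2/(d+1)}$ for the $\alpha$-convex hull and a fixed $C^3$ boundary. We do not improve the last rate, which concerns a much smaller class. Cohen-Steiner and Commaret (2024) obtain errors linear in the Hausdorff distance under curvature bounds, provided that this distance is small compared with the $\mu$-reach.

Several of our tools have known origins. Minimizing a functional over a confidence set is an idea of Donoho (1988). Chains of thin boxes were used to detect filaments and surfaces by Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010). Local approximation by half-spaces is the principle of wedgelets (Donoho (1999)), and the scale $n^{-2/(d+1)}$ is familiar from the recovery of smooth boundaries (Mammen and Tsybakov (1995)). Our lower bound combines moment matching (Lepski, Nemirovski and Spokoiny (1999)) with a bound on the overlap of two random surfaces, in the spirit of the random paths of Arias-Castro, Candès, Helgason and Zeitouni (2008).

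Section 2 fixes the notation, and Section 3 introduces the shape restrictions. The estimator is defined in Section 4 and the results are stated in Section 5. The Appendix contains the proofs.

## 2 Some preliminaries

Throughout, $d\ge2$, $m=d-1$ and $n\ge2$. We write $|B|$ for Lebesgue measure, $|\partial S|$ for the $m$-dimensional Hausdorff measure of a boundary, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. The uniform probability on the sphere $\mathbb S^{d-1}$ is $d\theta$, and $\pi_\theta$ is the orthogonal projection onto $\theta^\perp$. A dyadic number is an integer power of 2. The constants $c,C>0$ may change from line to line.

A compact set $S\subset[0,1]^d$ is *regular* if it is the closure of a nonempty open set with $C^2$ boundary. It need not be connected. We then write $\mu$ for the area measure on $\partial S$, $\eta_z$ for the outward unit normal, $|A|$ for the operator norm of the second fundamental form, and
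$$h_z(x)=\langle x-z,\eta_z\rangle$$
for the height of $x$ above the tangent hyperplane at $z$.

**Definition 1.** The *total curvature* of a regular set is $K(S)=\int_{\partial S}|A|\,d\mu$.

The divergence theorem on $\partial S$, applied to the field $x\mapsto x$, gives $|\partial S|\le\sqrt d\,K(S)$.

**Definition 2.** A regular set is *$\alpha$-rolling* if each boundary point lies on the boundary of two open balls of radius $\alpha$, one contained in $S$ and the other in $S^c$.

Three constants are regarded as known: $L\ge1$ and $0<f_0\le f_1$.

## 3 Crofton's formula and thin parts

Let $n_{\partial S}(\theta,y)$ be the number of points of $\partial S$ on the line $y+\mathbb R\theta$, and let $\beta(d)=\int|\theta_1|\,d\theta$. Crofton's formula reads
$$|\partial S|=\frac1{\beta(d)}\int\!\!\int_{\theta^\perp}n_{\partial S}(\theta,y)\,dy\,d\theta=\frac1{\beta(d)}\int_{\partial S}\int|\langle\eta_z,\theta\rangle|\,d\theta\,d\mu(z).$$

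**Definition 3.** A point $z\in\partial S$ is *$t$-crowded in direction $\theta$* if $|\langle\eta_z,\theta\rangle|\ge1/8$ and the line $z+\mathbb R\theta$ contains another point of $\partial S$ at distance at most $t$ from $z$. We write $\tau_S(t)$ for the value of Crofton's integral when only $t$-crowded crossings are counted.

Let $q_t(z)$ be the probability that $z$ is $t$-crowded in a random direction. Then
$$\int q_t\,d\mu\le8\,\tau_S(t).\tag{2}$$

**Definition 4.** Given a function $\tau$, the class $\mathcal S(L,\tau)$ consists of the compact sets $S\subset[0,1]^d$ for which there are regular sets $S_j$ with
$$|S_j\triangle S|\to0,\quad|\partial S_j|\to|\partial S|,\quad K(S_j)\le L,\quad\limsup_j\tau_{S_j}(t)\le\tau(t)\ \text{ for all }t>0.$$
When $\tau(t)=L(t/w)^s$ we write $\mathcal S_{s,w}(L)$.

**Remark 1.** For a smooth boundary, the coarea formula shows that $K(S)$ is comparable to the mean $(d-2)$-dimensional measure of $\{z:\langle\eta_z,\theta\rangle=0\}$. The $(C,\varepsilon_0)$-regularity of Aaron, Cholaquidis and Fraiman controls the projections of these same sets, in every direction.

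The following examples illustrate the definitions.

(a) An $\alpha$-rolling set has $\tau_S(t)=0$ for $t<\alpha/4$. Its total curvature may stay bounded as $\alpha\to0$, as for a ball from which a thin spherical shell is removed.

(b) A convex body with inradius $\rho$ belongs to $\mathcal S_{1,1}(C/\rho)$. Its total curvature is bounded by monotonicity of the intrinsic volumes, and the bound on $\tau$ follows from the concavity of the chord length in $y$.

(c) A piecewise smooth planar domain with nonzero corner angles has $s=1$, as one sees by rounding the corners. An inward or outward cusp between the curves $y=0$ and $y=x^k$, $k\ge2$, gives $s=1/k$.

## 4 The mathematical aspects of the estimator

A gap thinner than $n^{-1/d}$ contains no ball large enough to be noticeably empty, but it may contain a wide, flat plate that is. Testing plates one at a time costs a factor $\ln n$. To avoid this loss we test unions of plates, with a tolerance that is small when the plates continue one another.

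### 4.1 Plates and chains

A *mark* is a pair $b=(p,\nu)\in\mathbb R^d\times\mathbb S^{d-1}$. It defines the cylinders
$$Z_b(\rho;h_1,h_2)=\{p+y+h\nu:\ y\perp\nu,\ |y|<\rho,\ h_1<h<h_2\}.$$
For dyadic $n^{-2}\le t\le\rho\le1$, the *$(t,\rho)$-plate* of $b$ is $Z_b(\rho;-t,t)$. We compare marks by
$$d_{t,\rho}(b,b')=\frac{|p-p'|}\rho+\frac\rho t\min_\pm|\nu\pm\nu'|+\frac{|\langle p-p',\nu\rangle|+|\langle p-p',\nu'\rangle|}t .$$
If $d_{t,\rho}(b,b')\le1/100$, the plate of $b'$ lies between the dilates of the plate of $b$, about $p$, by $0.9$ and $1.1$.

Fix a maximal set $\mathcal N_{t,\rho}$ of marks in $[-1,2]^d\times\mathbb S^{d-1}$ at mutual distances greater than $1/100$. Two successive distances $u,u'$ combine to at most $u+u'+2uu'$. A ball of radius $R\ge1$ has $dp\,d\nu$-measure at most $CR^{2d}t^d$, and a ball of radius $10^{-3}$ has measure at least $ct^d$. Hence at most $CR^{2d}$ marks of $\mathcal N_{t,\rho}$ lie within distance $R$ of a given mark. In particular $\#\mathcal N_{t,\rho}\le Cn^{4d}$.

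**Definition 5.** A *chain* is a finite sequence $\mathbf b=(b_1,\dots,b_q)$ in one of the sets $\mathcal N_{t,\rho}$. We write $W(\mathbf b)$ for the union of its plates, and
$$\operatorname{cost}(\mathbf b)=\ln n+\sum_{i=2}^q\ln\big(2+d_{t,\rho}(b_{i-1},b_i)\big).$$

For $\Lambda=\Lambda(d)$ large, the counting bound gives $\sum_{b'}(2+d_{t,\rho}(b,b'))^{-\Lambda}\le1/2$. We can therefore fix $\Lambda$ so that
$$\sum_{\text{all chains}}e^{-\Lambda\operatorname{cost}(\mathbf b)}\le\tfrac12n^{-2}.\tag{3}$$

### 4.2 The estimator

Let $P_n$ be the empirical measure of $\mathcal X_n=\{X_1,\dots,X_n\}$.

**Definition 6.** A set $S'$ is *compatible* with $\mathcal X_n$ if, for every chain $\mathbf b$, with $W=W(\mathbf b)$,
$$\frac{f_0}2|S'\cap W|-\frac{2\Lambda\operatorname{cost}(\mathbf b)}n<P_n(W)<2f_1|S'\cap W|+\frac{2\Lambda\operatorname{cost}(\mathbf b)}n .$$

The estimator is
$$\hat I_n=\inf\{|\partial S'|:\ S'\text{ regular},\ K(S')\le L,\ S'\text{ compatible with }\mathcal X_n\},\tag{4}$$
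with $\hat I_n=0$ if there is no such set. It depends on the data through finitely many counts, so it is measurable. It does not use $s$, $w$ or a rolling radius. We do not give an efficient algorithm for (4).

## 5 Main results

The first two theorems hold for any finite set of points, random or not.

**Theorem 1.** *Let $S\in\mathcal S(L,\tau)$ be compatible with $\mathcal X_n$, and put $r_n=(\ln n/n)^{2/(d+1)}$. Then, with $C=C(d,f_0,f_1)$,*
$$0\le|\partial S|-\hat I_n\le C\inf_{r>0}\Big\{\tau(r)+Lr+L\Big(\frac{r_n}r\Big)^{\frac{d+1}{d-1}}\Big\}.$$
*In particular, the error is at most $CL(\ln n/n)^{1/d}$ on $\mathcal S_{1,1}(L)$.*

When $s<1$ the logarithm can be removed.

**Theorem 2.** *Let $0<s<1$. There are $C$ and $n_0$, depending only on $d,s,f_0,f_1$, with the following property. If $n\ge n_0$, $0<w\le1$, and $S\in\mathcal S_{s,w}(L)$ is compatible with $\mathcal X_n$, then*
$$0\le|\partial S|-\hat I_n\le CL\,a_n(s,w).$$

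**Corollary 1.** *Suppose that each $X_i$ has a conditional density, given $X_1,\dots,X_{i-1}$, that lies in $[f_0,f_1]$ on $S$ and vanishes outside $S$. Then $S$ is compatible with $\mathcal X_n$ with probability at least $1-n^{-2}$. For $S$ in the respective classes, the bounds of Theorems 1 and 2 hold with that probability, and their right-hand sides bound $E\big|\hat I_n-|\partial S|\big|$.*

This covers iid samples. It also covers a reflected diffusion observed at equally spaced times, whenever its transition density lies in $[f_0,f_1]$. The inequality $\hat I_n\le|\partial S|$ needs no information on $\tau$, so $\hat I_n$ is also a lower confidence bound.

For a class $\mathcal S$, let $R_n(\mathcal S)=\inf_T\sup E\big|T-|\partial S|\big|$. The infimum is over all estimators based on $n$ iid points. The supremum is over $S\in\mathcal S$ and over densities that lie in $[f_0,f_1]$ on $S$ and vanish outside it. Put $v_d=2^{-d}\omega_d$.

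**Theorem 3.** *There is $L_0=L_0(d)$ such that the following holds if $L\ge L_0$, $f_0\le1/(2v_d)$ and $f_1\ge3/(2v_d)$. For each $0<s<1$ and all large $n$, uniformly in $0<w\le1$,*
$$R_n(\mathcal S_{s,w}(L))\asymp a_n(s,w),\qquad\text{and}\qquad R_n(\mathcal S_{1,1}(L))\asymp\Big(\frac{\ln n}n\Big)^{1/d}.$$
*The implied constants depend only on $d,s,L,f_0,f_1$. The estimator $\hat I_n$ attains these rates.*

**Corollary 2.** *Let $L,f_0,f_1$ be as in Theorem 3, and let $\mathcal R(L,\alpha)$ be the class of regular $\alpha$-rolling sets with $K(S)\le L$. For $\alpha_n\in(0,1/2]$,*
$$R_n(\mathcal R(L,\alpha_n))\to0\quad\Longleftrightarrow\quad n\,\alpha_n^{(d+1)/2}\to\infty .$$

**Remark 2.** Take $g=0$, $r\asymp\varepsilon$ and $a\asymp\varepsilon^s$ in the construction of Lemma 9. This gives two sets of $\mathcal S_{s,1}(L)$ that share an $\varepsilon$-dense finite subset and whose areas differ by order $\varepsilon^s$. So the Hausdorff distance alone cannot give a rate better than $n^{-s/d}$. For $d=3$ and $s=1/2$ that rate is $n^{-1/6}$, whereas the minimax rate is $n^{-1/5}$.

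**Remark 3.** The lower bounds use non-constant densities. We do not claim them when the sample is known to be exactly uniform.

## 6 Appendix

### 6.1 Proof of Theorems 1 and 2

Only finitely many sets $W$ occur in Definition 6, each has a cheapest chain, and the inequalities are strict. So if $S$ is compatible, the sets $S_j$ of Definition 4 are compatible for large $j$. The proofs below evaluate $\tau_S$ at finitely many points. We may therefore assume that $S$ is regular, with $K(S)\le L$.

Then $\hat I_n\le|\partial S|$. It remains to bound $|\partial S|-|\partial S'|$ for every regular compatible $S'$ with $K(S')\le L$.

#### Sketch of the proof

1. At a scale $H$, the set $S'$ is nearly a union of cells cut out by disjoint hyperplanes (Lemma 2). If such a union occupies a fixed fraction of one plate and almost avoids a plate above it, its boundary meets every vertical segment nearby (Lemma 3).
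2. To most points of $\partial S$ we attach a normal cylinder whose height is a fraction of the distance to the next sheet. These cylinders form a fractional packing with an almost exact constant (Lemma 4). So area can be lost only where $S'$ disagrees with $S$ on a plate (Lemma 7).
3. Two close sheets cannot move apart without spending curvature (Lemma 6). For $s<1$ this forces the thin parts to be clustered. They are then visited by cheap chains, and disagreement on them is rare.

#### 6.1.1 Lifts

On the open set $\{z\in\partial S:|\langle\eta_z,\theta\rangle|>1/8\}$, the map $\pi_\theta$ is a local diffeomorphism with Jacobian $|\langle\eta,\theta\rangle|$. Let $|\langle\eta_z,\theta\rangle|\ge1/4$. A polygonal path in $\theta^\perp$ of length $l$, starting at $\pi_\theta z$, has a unique maximal lift from $z$ to this open set.

The *turning* $\gamma$ of the lift is the minimum of $1/16$ and the integral of $|A|$ along it. If $\gamma<1/16$, the lift is complete, its length is at most $8l$, and along it
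$$|\eta-\eta_z|\le\gamma,\qquad|h_z|\le8l\gamma.\tag{5}$$
Two lifts of the same segment either coincide or are disjoint.

For translates of a fixed path, the map sending $z$ to the position of its lift at a given time is injective and preserves the measure $|\langle\eta,\theta\rangle|\mu$. Setting $\gamma=0$ when $|\langle\eta_z,\theta\rangle|<1/4$, we get $\int\gamma\,d\mu\le32\,lK(S)$.

Fix $H>0$. Let $\theta$ be uniform, and let $v,v'$ be independent and uniform in the ball of radius $40H$ of $\theta^\perp$. Define $\bar\gamma(z)$ as $H$ plus the expected turning for the path $\pi_\theta z\to\pi_\theta z+v\to\pi_\theta z+v'$. Then
$$\int\bar\gamma\,d\mu\le CLH.\tag{6}$$

For unit vectors $\nu,\nu'$, let $\Theta(\nu,\nu')$ be the set of $\theta$ with $|\langle\theta,\nu\rangle|\ge1/2$ and $|\langle\theta,\nu'\rangle|\ge1/2$. It contains a fixed cap around a bisector, so its probability is at least some $p_d>0$. Finally, put
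$$\Delta(z,z')=H\min_\pm|\eta_z\pm\eta_{z'}|+|h_z(z')|+|h_{z'}(z)| .$$
For the minimizing sign,
$$|h_z(x)\pm h_{z'}(x)|\le(1+|x-z'|/H)\,\Delta(z,z').\tag{7}$$

#### 6.1.2 Some useful lemmas

The first lemma says that tangent hyperplanes cannot cross at a large angle unless there is curvature nearby.

**Lemma 1.** *If $z,z'\in\partial S$ and $x\in\mathbb R^d$ are at mutual distances at most $30H$, then, with $C_0=C_0(d)$,*
$$\Delta(z,z')\le C_0\big(|h_z(x)|+|h_{z'}(x)|+H\bar\gamma(z)+H\bar\gamma(z')\big).$$

*Proof.* Put the origin at $x$. Let $\delta=|h_z(x)|+|h_{z'}(x)|$ and $\sigma=\min_\pm|\eta_z\pm\eta_{z'}|$. Both $|h_z(z')|$ and $|h_{z'}(z)|$ are at most $\delta+30H\sigma$, so it suffices to bound $H\sigma$.

For $\theta\in\Theta(\eta_z,\eta_{z'})$, the two tangent hyperplanes are graphs of affine functions $g,g'$ on $\theta^\perp$. They satisfy $|g(0)|+|g'(0)|\le2\delta$ and $|\nabla g-\nabla g'|\ge\sigma$. Draw $y,y'$ uniformly in the ball of radius $H$ of $\theta^\perp$. With probability at least $c$,
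$$(g-g')(y)\ge\sigma H/2-2\delta,\qquad(g-g')(y')\le-\sigma H/2+2\delta .$$
Lift $\pi_\theta z\to y\to y'$ from $z$ and $\pi_\theta z'\to y\to y'$ from $z'$. By Markov's inequality, some $(\theta,y,y')$ in the above event has turnings with $\gamma+\gamma'\le C(\bar\gamma(z)+\bar\gamma(z'))$.

If either turning equals $1/16$ we are done, since $\sigma\le2$. Otherwise, by (5), the heights of the lifts differ from $g$ and $g'$ by at most $CH\gamma$ and $CH\gamma'$. The difference of these heights cannot change sign on $[y,y']$. Hence $\sigma H/2\le2\delta+CH(\gamma+\gamma')$. ∎

Call a set *layered* in a convex open set $\Omega$ if it is a union of cells cut out of $\Omega$ by finitely many hyperplanes, no two of which meet in $\Omega$.

**Lemma 2.** *Let $S'$ be regular with $K(S')\le L$. There is a set $E$ with $|E|\le CLH^2$ such that, in every open ball of radius $10H$, the set $S'$ agrees outside $E$ with a layered set.*

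*Proof.* In this proof $\mu$, $\eta$ and $\bar\gamma$ refer to $S'$. We first show that, for a bounded convex open set $D$,
$$\min(|D\cap S'|,|D\setminus S'|)\le C\int_{D\cap\partial S'}\min\big(\sup_Dh_z,\ \sup_D(-h_z)\big)\,d\mu(z).\tag{8}$$
Let $u_\pm$ be the distance from $z$ to $\partial D$ in direction $\pm\theta$. A segment joining $D\cap S'$ to $D\setminus S'$ meets $\partial S'$. Parametrizing pairs of points by a crossing, a direction and two distances gives
$$|D\cap S'|\,|D\setminus S'|\le C\int_{D\cap\partial S'}\int|\langle\eta_z,\theta\rangle|\,u_+u_-(u_++u_-)^{d-1}\,d\theta\,d\mu(z).$$
The factor $|\langle\eta_z,\theta\rangle|\min(u_+,u_-)$ is at most the integrand of (8). The remaining factor is at most $C(u_+^d+u_-^d)$, whose $\theta$-integral is $C|D|$. This proves (8).

Now let $\Omega$ be an open ball of radius $11H$. Split $\Omega\cap\partial S'$ into finitely many pieces, on each of which the functions $h_z|_\Omega$ differ by at most $H^2$. In each piece choose a point where $\bar\gamma$ is at most twice its infimum. Go through these points in increasing order of $\bar\gamma$. Keep a point unless its tangent hyperplane meets, in $\Omega$, that of a point already kept.

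By Lemma 1, (7) and $\bar\gamma\ge H$, every $z\in\Omega\cap\partial S'$ has a kept point $z'$ and a sign such that $|h_z\pm h_{z'}|\le CH\bar\gamma(z)$ on $\Omega$. On each cell $D$ of the kept hyperplanes, $h_{z'}$ has constant sign. So the integrand of (8) is at most $CH\bar\gamma(z)$.

Take the union of the cells that lie mostly in $S'$. It differs from $S'\cap\Omega$ by volume at most $CH\int_\Omega\bar\gamma\,d\mu$. Let $E$ be the union of these differences as the centre of $\Omega$ runs over a maximal $H$-separated subset of $\mathbb R^d$. The balls have bounded overlap, so (6) concludes the proof. ∎

From now on $N=1300$. In the next lemma the cylinders are those of the mark $(0,e_d)$, with coordinates $(y,h)$.

**Lemma 3.** *Let $B$ be layered in $\Omega=Z(6;-N,N)$. Put $I=Z(1;-4,0)$ and $O=Z(3;\frac32,\frac52)$. Suppose that $|B\cap I|\ge c_0>0$ and $|B\cap O|\le20^{-d}c_0$. Then every segment $\{y\}\times(-N,N)$ with $|y|<1$ meets both $B$ and $B^c$ in length at least $c=c(d,c_0)$.*

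*Proof.* Let $D$ be the disc $\{|y|\le2,\ h=2\}$. A homothety of ratio $1/12$ centred in $D$ maps $I$ into $O$. By convexity, a cell $Q$ whose closure meets $D$ satisfies $|Q\cap I|\le12^d|Q\cap O|$. The hypotheses therefore give a cell that meets $I$ and whose closure misses $D$.

Each hyperplane cuts off from $\Omega$ an open cap not containing this cell. Any two of these caps are nested or disjoint, and they cover the connected set $D$. So a single hyperplane separates $D$ from a point $(y_0,h_0)\in I$. It is the graph of an affine function $g$ with $g(y_0)>-4$ and $g<2$ on $\{|y|\le2\}$. Thus $|\nabla g|\le6$, and $|g|\le46$ on $\{|y|\le6\}$.

Replace $h$ by $h-g(y)$. Now $\{h=0\}$ is one of the hyperplanes, $I\cup O\subset Z(3;-50,50)$, and $\Omega\supset Z(6;-1250,1250)$. Any other hyperplane of the family that meets $Z(3;-300,300)$ is the graph of an affine function with no zero in $\{|y|<6\}$. Such a function is bounded there by 1200. So the differences of these functions have no zero in $\{|y|<6\}$ either. An affine function with no zero in $\{|y|<6\}$ varies by a factor of at most 3 on $\{|y|<3\}$.

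Hence, for $|y|,|y'|<3$, a cell that meets $\{y'\}\times(-50,50)$ in length $l$ meets $\{y\}\times(-300,300)$ in length at least $l/3$. Some vertical segment of $I$ meets $B$ in length at least $c_0/\omega_m$. Some vertical segment of $O$ meets $B^c$ in length at least $1/2$. The lemma follows. ∎

#### 6.1.3 The sheets of $\partial S$

Fix dyadic numbers $r,r_1,H$ with
$$n^{-2}\le r\le r_1,\qquad Nr_1\le H\le1/4.\tag{9}$$
Let $\varepsilon=\varepsilon(d,f_0,f_1)$ be a small constant. The constants in Lemmas 4–6 do not depend on it. Put
$$G=\{z\in\partial S:\ q_r(z)\le\varepsilon,\ \bar\gamma(z)\le\varepsilon r/H\}.$$
By (2) and (6),
$$\mu(\partial S\setminus G)\le C\varepsilon^{-1}\big(\tau_S(r)+LH^2/r\big).\tag{10}$$

We say that $z,z'\in G$ lie on *different sheets* if $|z-z'|\le20H$ and $\Delta(z,z')>C_1H(\bar\gamma(z)+\bar\gamma(z'))$. The constant $C_1=C_1(d)\ge2C_0$ is fixed in Lemma 6. Let $\operatorname{sep}(z)$ be the infimum of $\Delta(z,z')$ over such $z'$, with $\inf\emptyset=\infty$.

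Put $C_2=8NC_0$ and $G^*=\{z\in G:\operatorname{sep}(z)\ge C_2r\}$. For $z\in G^*$, the *scale* $t(z)$ is the largest dyadic $t\in[r,r_1]$ with $C_2t\le\operatorname{sep}(z)$. The sets $\{\operatorname{sep}<t\}$ are projections of Borel sets, hence measurable.

We identify $z$ with the mark $(z,\eta_z)$ and set
$$P(z)=Z_z\big(6H;-Nt(z),Nt(z)\big),\qquad T(z)=Z_z\big((1-C_3\bar\gamma(z))H;-Nt(z),Nt(z)\big),$$
where $C_3=C_3(d)$ is large. Both cylinders lie within distance $7H$ of $z$. The weight $\chi=1-C_3(q_r+\bar\gamma)$ lies in $[1/2,1]$ on $G$ when $\varepsilon$ is small.

**Lemma 4.**

1. *For $k\ge1$, the part of $G$ lying in a ball of radius $kH$ and in a slab of width $kr$ has measure at most $C(d,k)H^m$.*
2. *Let $z\in G^*$. Suppose that $z'\in G\cap P(z)$, or that $z'\in G^*$ and $P(z')$ meets $P(z)$. Then $\Delta(z,z')\le C_1H(\bar\gamma(z)+\bar\gamma(z'))\le r/4$. The set of such $z'$ has measure at most $CH^m$.*
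3. *For every $x\in\mathbb R^d$,*
$$\mu\{z\in G^*:x\in P(z)\}\le CH^m,\qquad\int_{G^*}\mathbf 1\{x\in T(z)\}\,\chi(z)\,d\mu(z)\le\omega_mH^m .$$

*Proof.* 1. Let $\nu$ be normal to the slab. Given $\theta$, consider the points $z$ of the set in question for which $\theta\in\Theta(\nu,\eta_z)$ and $z$ is not $r$-crowded. A line of direction $\theta$ contains at most $2k+1$ of them, so their measure is at most $C(d,k)H^m$. Each $z\in G$ qualifies with probability at least $p_d-\varepsilon\ge p_d/2$. Average over $\theta$.

2. Take $x=z'$ in the first case and $x\in P(z)\cap P(z')$ in the second. If $z$ and $z'$ lay on different sheets, each of $|h_z(x)|$ and $|h_{z'}(x)|$ would be at most $N\Delta(z,z')/C_2$. Lemma 1 and $C_1\ge2C_0$ would then give
$$0<\Delta(z,z')\le2C_0(|h_z(x)|+|h_{z'}(x)|)\le\Delta(z,z')/2,$$
which is impossible. The bound $r/4$ holds once $8C_1\varepsilon\le1$. The bound on the measure follows from part 1.

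3. The first inequality follows from part 2. For the second, let $U=\{z\in G^*:x\in T(z)\}$, and choose $z_0\in U$ with $\bar\gamma(z_0)\le2\inf_U\bar\gamma$. By part 2, every $z\in U$ satisfies
$$\Delta(z,z_0)\le\min(3C_1H\bar\gamma(z),\ r/4).$$
Let $\langle\theta,\eta_{z_0}\rangle\ge1/2$. Two points of $U$ on a line of direction $\theta$ are within distance $r$, and both are $r$-crowded. So $\pi_\theta$ is injective on the set $U_\theta$ of points of $U$ that are not $r$-crowded.

Let $x_z$ be the orthogonal projection of $x$ onto the tangent hyperplane at $z$. By (7), $|x_z-x_{z_0}|\le C\Delta(z,z_0)$. Sliding $z$ along $\theta$ to the tangent hyperplane at $z_0$ moves it by at most $2\Delta(z,z_0)$. Since $|z-x_z|<(1-C_3\bar\gamma(z))H$, it lands within distance $H$ of $x_{z_0}$ if $C_3$ is large. Therefore
$$\int_{U_\theta}|\langle\eta_z,\theta\rangle|\,d\mu(z)\le\omega_mH^m\langle\eta_{z_0},\theta\rangle .$$
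Moreover $|\langle\eta_z,\theta\rangle|\ge(1-6C_1\bar\gamma(z))\langle\eta_{z_0},\theta\rangle$. Divide by $\langle\eta_{z_0},\theta\rangle$ and average over the cap of admissible $\theta$. Each $z\in U$ belongs to $U_\theta$ with conditional probability at least $1-Cq_r(z)$, which gives the claim. ∎

**Lemma 5.** *For $z\in G^*$ and $t=t(z)$,*
$$\big|(S\,\triangle\,\{h_z<0\})\cap Z_z(5H;-4t,4t)\big|\le Ct\big(\varepsilon H^m+\mu(P(z)\setminus G)\big).$$

*Proof.* Let $\langle\theta,\eta_z\rangle\ge1/2$, and consider a line $y+\mathbb R\theta$, $y\in\theta^\perp$, that meets the cylinder. Its part $J$ where $|h_z|<4t$ has length at most $16t$ and lies in $P(z)$. Also $|y-\pi_\theta z|\le6H$. Let $\gamma$ be the turning of the lift of $[\pi_\theta z,y]$ from $z$.

Call the line bad if $\gamma>r/(400H)$, if $J$ meets $\partial S\setminus G$, or if $J$ contains an $r$-crowded point of $G$. On average over $\theta$, the bad lines have measure at most
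$$CH^m\frac Hr\bar\gamma(z)+\mu(P(z)\setminus G)+C\int_{G\cap P(z)}q_r\,d\mu\le C\varepsilon H^m+\mu(P(z)\setminus G).$$

On any other line, the lift ends at a point $z_1\in J$ with $|h_z(z_1)|\le48H\gamma\le r/8$ and $\langle\eta_{z_1},\theta\rangle>0$. This is the only boundary point in $J$. Indeed, a second one would belong to $G$, and by Lemma 4(2) it would be within distance $r$ of $z_1$ and $r$-crowded. So $S$ and $\{h_z<0\}$ differ on $J$ in length at most $96H\gamma$. On average, these lines contribute at most $CH^{m+1}\bar\gamma(z)\le C\varepsilon tH^m$. ∎

**Lemma 6.** *Let $t\ge r$, $\lambda\ge1$ and $t/H\le\sigma\le1/32$. Let $z\in G$ satisfy $\operatorname{sep}(z)<2C_2t$. For a suitable $C_4=C_4(d)$, put $t'=C_4\lambda H\sigma$ and*
$$V(z)=\Big\{x\in\partial S:\ |x-z|\le C_4\lambda H,\ \ \min_\pm|\eta_x\pm\eta_z|\le C_4\sigma,\ \ |h_z(x)|\le t'/4\Big\}.$$
*Then*
$$\int_{V(z)}\Big(q_{t'}+\frac{\lambda H}\sigma|A|\Big)d\mu\ge c\lambda H^m .$$

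*Proof.* Choose $z'$ on a different sheet with $\Delta(z,z')<2C_2t$. Draw $\theta$ uniformly in $\Theta(\eta_z,\eta_{z'})$, and $y\in\theta^\perp$ uniformly within distance $H$ of $\pi_\theta z$. Lift $[\pi_\theta z,y]$ from $z$ and $[\pi_\theta z',y]$ from $z'$. With probability at least $1/2$, the turnings satisfy
$$\gamma+\gamma'\le C'(\bar\gamma(z)+\bar\gamma(z'))\le t/H,$$
where $C'=C'(d)$ and $\varepsilon\le1/(2C')$. Restrict to this event.

If the two lifts had the same endpoint, (5) and Lemma 1 at that point would give
$$\Delta(z,z')\le C_0(168C'+1)H(\bar\gamma(z)+\bar\gamma(z')).$$
We exclude this by taking $C_1=2C_0(168C'+1)$.

Fix a unit vector $e=e(\theta)\in\theta^\perp$. Continue both lifts along $y+ue$, until $u=\lambda H$ or until the sum of the two additional turnings reaches $\sigma$. Up to that time $u^*$ the lifts $x_1(u),x_2(u)$ are distinct. By (5) and (7) they stay in $V(z)$, so they are $t'$-crowded in direction $\theta$. Whichever way they stop,
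$$\sum_{i=1,2}\int_0^{u^*}F_\theta(x_i(u))\,du\ge\lambda H,\qquad F_\theta=\mathbf 1\{t'\text{-crowded in direction }\theta\}+\frac{8\lambda H}\sigma|A| .$$

Integrate over $y$. For fixed $u$, the map $y\mapsto x_i(u)$ is injective and does not decrease area. Since $y$ ranges in a ball of radius $H$, a given point of $\partial S$ can be visited only for $u$ in an interval of length $2H$. The integral of the left-hand side is therefore at most $4H\int_{V(z)}F_\theta\,d\mu$. Integrating over $\theta$ proves the lemma. ∎

Apply Lemma 6 with $t=r$, $\lambda=1$ and $\sigma=r/H$. By Lemma 4(1), $\mu\{z\in G:x\in V(z)\}\le CH^m$ for each $x$. Fubini's theorem and (2) then give
$$\mu(G\setminus G^*)\le C\big(\tau_S(C_4r)+LH^2/r\big).\tag{11}$$

#### 6.1.4 Comparison of the two areas

Call $z\in G^*$ *clean* if $\mu(P(z)\setminus G)\le\varepsilon H^m$. For a clean $z$ of scale $t$, let $I_z$ be the plate of a mark of $\mathcal N_{t,H/2}$ nearest to $(z-2t\eta_z,\eta_z)$. Let $O_z$ be the plate of a mark of $\mathcal N_{t,4H}$ nearest to $(z+2t\eta_z,\eta_z)$. Then
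$$I_z\subset Z_z(H;-4t,0),\qquad Z_z(3H;\tfrac32t,\tfrac52t)\subset O_z\subset Z_z(5H;0,4t).$$
Put $F=4f_1/f_0$ and define $c_0=c_0(d,F)$ by $|I_z|=8Fc_0tH^m$. Let $c_1=20^{-d}c_0/2$. By Lemma 5, we can fix $\varepsilon$ so small that every clean $z$ satisfies
$$|S\cap I_z|\ge4Fc_0tH^m,\qquad|S\cap O_z|\le\frac{c_1}{2F}\,tH^m.\tag{12}$$
A clean point is *missed* by $S'$ if $|S'\cap I_z|<2c_0tH^m$ or $|S'\cap O_z|>c_1tH^m$. Let $\mathcal M$ be the set of missed points.

**Lemma 7.** *Let $S,S'$ be regular, compatible with $\mathcal X_n$, and of total curvature at most $L$.*

1. *We have $|\partial S|-|\partial S'|\le C\big(\tau_S(C_4r)+LH^2/r\big)+\mu(\mathcal M)$.*
2. *Let $z_1,\dots,z_q$ have the same scale $t$, be missed for the same one of the two reasons, and have disjoint cylinders $P(z_i)$. Then, with $C_5\ge1$,*
$$q\,n\,tH^m\le C_5\Big(\ln n+\sum_{i=2}^q\ln\big(2+d_{t,H}(z_{i-1},z_i)\big)\Big).$$

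*Proof.* 1. Let $G'$ be the set of clean points that are not missed, and let $\mu'$ be the area measure of $\partial S'$. By Lemma 4(3) and Markov's inequality, the points of $G^*$ that are not clean have measure at most $C\mu(\partial S\setminus G)$. With (10) and (11), this gives
$$\mu(\partial S\setminus G')\le C\big(\tau_S(C_4r)+LH^2/r\big)+\mu(\mathcal M).$$

Let $E$ be given by Lemma 2. We claim that, for $z\in G'$,
$$\mu'(T(z))\ge\omega_mH^m(1-C\bar\gamma(z))-C\,|E\cap P(z)|/r .\tag{13}$$
If $|E\cap P(z)|\ge c_1tH^m$, the right-hand side is negative for $C$ large. Otherwise, rescale $P(z)$ by $H$ horizontally and by $t$ vertically. The layered set of Lemma 2 then satisfies the hypotheses of Lemma 3. So a segment of $T(z)$ parallel to its axis and of full height meets $\partial S'$, unless it meets $E$ in length at least $ct$. Projecting onto the base of $T(z)$ proves (13).

Multiply (13) by $\chi(z)$, integrate over $G'$, and use both inequalities of Lemma 4(3). We obtain
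$$|\partial S'|\ge\mu(G')-C\int(q_r+\bar\gamma)\,d\mu-C|E|/r .$$
Part 1 follows from (2), (6) and $|E|\le CLH^2$.

2. Since both sets are compatible, every chain $\mathbf b$ satisfies
$$|S\cap W(\mathbf b)|\le F|S'\cap W(\mathbf b)|+C\operatorname{cost}(\mathbf b)/n,$$
and the same holds with $S$ and $S'$ exchanged. Apply this to the chain of the disjoint plates $I_{z_i}$ or $O_{z_i}$, according to the reason for the miss. By (12), $q\,tH^m\le C\operatorname{cost}(\mathbf b)/n$. Consecutive marks of this chain are at distance at most $C(1+d_{t,H}(z_{i-1},z_i))$, which gives the claim. ∎

#### 6.1.5 Proof of Theorem 1

Take a dyadic $r$ and put $r_1=r$. Let $H$ be the smallest dyadic number with $H\ge Nr$ and $nrH^m>C_5\ln n$. Then
$$H^2/r\le C\big(r+(r_n/r)^{(d+1)/(d-1)}\big).$$
If $H^2/r\ge1$, then $|\partial S|\le\sqrt d\,LH^2/r$. Otherwise (9) holds, and Lemma 7(2) with $q=1$ shows that no point is missed. In both cases
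$$|\partial S|-\hat I_n\le C\big(\tau_S(C_4r)+LH^2/r\big).$$
Every positive number is within a factor of 2 of some $C_4r$ not exceeding it, which proves the theorem. For the last assertion, evaluate the bound at $(\ln n/n)^{1/d}$. ∎

#### 6.1.6 Proof of Theorem 2

We may assume that $a=a_n(s,w)<1$. Choose dyadic numbers
$$r\asymp wa^{1/s},\qquad H\asymp\sqrt{ar},\qquad r_1\asymp r\ln^2n .$$
Then
$$(r/w)^s\asymp H^2/r\asymp a,\qquad nrH^m\asymp1 .$$
Moreover $(r/H)^2\asymp r/a\le Cr^{1-s}$. Hence $r\le CH$, so that $r\le Cn^{-1/d}$ and $r/H\le Cn^{-(1-s)/(2d)}$. For large $n$, uniformly in $w$, condition (9) holds and $r_1\ln n/H\le1/32$. By Lemma 7(1) it suffices to prove that $\mu(\mathcal M)\le CLa$.

No point of scale $r_1$ is missed, by Lemma 7(2) with $q=1$. Fix a scale $t<r_1$ and one of the two reasons for a miss. Let $\mathcal M_t$ be the corresponding part of $\mathcal M$. Choose a maximal family $z_1,\dots,z_q\in\mathcal M_t$ with disjoint cylinders $P(z_i)$. By Lemma 4(2),
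$$\mu(\mathcal M_t)\le CqH^m.\tag{14}$$

*The family is clustered.* Put $\kappa=(1-s)/(1+s)$ and $k=L(t/w)^sH^{-m}$. For dyadic $\lambda\ge1$ with $\lambda^\kappa\le\ln n$, apply Lemma 6 with $\sigma=\lambda^\kappa t/H$. This is allowed because $t<r_1$ implies $\operatorname{sep}(z_i)<2C_2t$.

If $V(z_i)$ meets $V(z_j)$, then $d_{t,H}(z_i,z_j)\le C_6\lambda^2$ for a constant $C_6$. So, by Lemma 6 and (2), a subfamily with mutual distances greater than $C_6\lambda^2$ has at most
$$\frac C{\lambda H^m}\Big(\tau_S(C_4\lambda^{1+\kappa}t)+L\lambda^{1-\kappa}\frac{H^2}t\Big)\le Ck\lambda^{-\kappa}\tag{15}$$
elements. Here we used $s(1+\kappa)=1-\kappa$ and $H^2/t\le C(t/w)^s$.

The cylinders $P(z_j)$ with $d_{t,H}(z_i,z_j)\le C_6$ are disjoint and lie in a set of volume $CtH^m$, so their number is bounded. The case $\lambda=1$ of (15) therefore gives $q\le Ck$.

*It is visited by a cheap chain.* Reorder the family so that each $z_{i+1}$ is nearest to $z_i$ among the points not yet visited. The starting points of the steps longer than $R$ are then at mutual distances greater than $R$. By (15), at most $Ck\lambda^{-\kappa}$ steps are longer than $C_6\lambda^2$. For the largest admissible $\lambda$ this number is at most $Ck/\ln n$, and no step is longer than $Cn^2$. Summing over dyadic $\lambda$,
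$$\sum_{i=2}^q\ln\big(2+d_{t,H}(z_{i-1},z_i)\big)\le Cq+Ck\sum_\lambda\lambda^{-\kappa}\ln(2\lambda)+\frac{Ck}{\ln n}\,\ln n\le Ck .$$

For large $n$ we have $k\ge cH/r\ge\ln n$. Lemma 7(2) and (14) now give
$$\mu(\mathcal M_t)\le\frac{Ck}{nt}\le CL\Big(\frac tw\Big)^s\,\frac rt\le CLa\Big(\frac rt\Big)^{1-s}.$$
The sum over dyadic $t\ge r$ and over the two reasons is at most $CLa$. ∎

### 6.2 Proof of Corollary 1

Conditioning successively on the past gives, for every Borel set $W$,
$$E\,2^{nP_n(W)}\le e^{nf_1|S\cap W|},\qquad E\,e^{-nP_n(W)}\le e^{-nf_0|S\cap W|/2}.$$
By Markov's inequality, each inequality of Definition 6 fails for $S$ with probability at most $e^{-\Lambda\operatorname{cost}(\mathbf b)}$. By (3), the total failure probability is at most $n^{-2}$. On that event the error is at most $\sqrt d\,L$, and $Ln^{-2}$ is dominated by both bounds. ∎

### 6.3 Proof of Theorem 3

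The upper bounds follow from Corollary 1. For the lower bounds we hide thin shells in a ball, and adjust the density beside each shell so that several moments across it vanish. Two independent shells then interact only where they are nearly tangent. Lemma 8 shows that this is rare, and Lemma 9 turns it into a bound on the risk. Constants in these two lemmas depend only on $d$.

Put $D=2m+1$. Fix a compactly supported function $\psi$ on $\mathbb R$ such that $\psi=-1$ on $(-1,1)$, $|\psi|\le1/2$ elsewhere, and $\int u^j\psi(u)\,du=0$ for $0\le j<D$. To construct it, place on $[U,2U]$ the polynomial of degree less than $D$ that cancels the moments. Its supremum is $O(1/U)$, so a large $U$ works.

Let $\Psi(x)=\int\psi(u)\psi(u+x)\,du$. It is the $D$-th derivative of a compactly supported function.

**Lemma 8.** *For each $\delta\in(0,1]$ there is a random smooth function $g$ on $\mathbb S^{d-1}$, with $\|g\|_{C^2}\le1/4$, such that for an independent copy $g'$ and all $j\ge1$,*
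$$E\,\Big|\int\Psi\Big(\frac{g(\theta)-g'(\theta)}\delta\Big)d\theta\Big|^j\le j!\,(C\delta^{m/2})^j .$$

*Proof. Construction.* Let $b\ge36$ be a constant to be chosen, and put $\rho_k=b^{-k}$. Define $J\ge0$ by $\rho_{J+1}^2<\delta\le\rho_J^2$, and put $e_k=c\,2^{k-J}\rho_k^2$. Let $\mathcal V_k$ be a maximal $\rho_k$-separated subset of the sphere. Give each point of $\mathcal V_{k+1}$ a parent in $\mathcal V_k$ at distance at most $\rho_k$.

Fix a smooth $\varphi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. With independent $(\xi_{k,p},\xi'_{k,p})$ uniform in $[-1,1]\times[-1,1]^d$, set
$$g=\sum_{k=0}^Jg_k,\qquad g_k(\theta)=e_k\sum_{p\in\mathcal V_k}\varphi\Big(\frac{|\theta-p|}{\rho_k}\Big)\Big(\xi_{k,p}+\frac{\langle\xi'_{k,p},\theta-p\rangle}{\rho_k}\Big).$$
The $j$-th derivatives of $g_k$ are bounded by $C(j)e_k\rho_k^{-j}$, with constants independent of $b$. For $j\ge2$ the same holds for $\sum_{i\le k}g_i$. In particular $\|g\|_{C^2}\le1/4$ if $c$ is small.

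*Near tangencies.* Let $u=g-g'$ and $u_k=\sum_{i<k}(g_i-g'_i)$. For $p\in\mathcal V_k$ put
$$Y_k(p)=\big(|u_k(p)|+\rho_k|\nabla u_k(p)|\big)/e_k .$$
If $p'$ is the parent of $p$, Taylor's formula and $e_{k+1}/e_k=2b^{-2}$ give
$$Y_k(p')\le C_7+(6/b)\,Y_{k+1}(p)\le C_7+b^{-1/2}Y_{k+1}(p),\tag{16}$$
where $C_7\ge1$ does not depend on $b$. Call $p\in\mathcal V_k$ *alive* if $Y_k(p)\le4C_7$, and let $M_k$ be the number of alive points. All points of $\mathcal V_0$ are alive. By (16), the parent of an alive point is alive.

Condition on the levels below $k$. A given child of $p'$ is alive only if the tangential part of $\xi'_{k,p'}$ falls in a ball of radius $C/b$, and $\xi_{k,p'}$ then falls in an interval of length $C/b^2$. This has probability at most $Cb^{-m-2}$. There are at most $Cb^m$ children. We fix $b$ so that the mean number of alive children of each point is at most $1/2$.

The number $M(p')$ of alive children of $p'$ depends only on the level-$k$ variables within distance $4\rho_k$ of $p'$. So $\mathcal V_k$ splits into a bounded number $D_0$ of classes, within each of which these numbers are conditionally independent. They are also bounded. Hence, for a small constant $\vartheta>0$,
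$$Ee^{\vartheta D_0M(p')}\le1+2\vartheta D_0EM(p')\le e^{\vartheta D_0}.$$
Hölder's inequality over the classes gives $E[e^{\vartheta M_{k+1}}\mid\text{levels below }k]\le e^{\vartheta M_k}$. Therefore $Ee^{\vartheta M_k}\le C$, and
$$EM_k^j\le j!\,C^j\qquad(0\le k\le J,\ j\ge1).\tag{17}$$

*Cancellation.* Take a smooth partition of unity $(\phi_p)_{p\in\mathcal V_J}$, with $\phi_p$ supported within distance $2\rho_J$ of $p$ and with $j$-th derivatives $O(\rho_J^{-j})$. We claim that
$$\Big|\int\phi_p\,\Psi(u/\delta)\,d\theta\Big|\le C\rho_J^m(1+Y_J(p))^{-D}.\tag{18}$$
Only large $Y=Y_J(p)$ needs an argument. Use local coordinates rescaled by $\rho_J$, and put $v=u/\delta$. Since $\delta\asymp e_J$, the derivatives of $v$ of orders $2$ to $D+1$ are bounded, and $|v(p)|+|\nabla v(p)|\ge cY$.

If $|\nabla v(p)|$ is at most a small multiple of $Y$, then $\Psi(v)$ vanishes on the support of $\phi_p$. Otherwise some partial derivative of $v$ has size at least $cY$ on that support. Integrating by parts $D$ times in that coordinate, with the successive bounded primitives of $\Psi$, gives (18).

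For $p\in\mathcal V_J$, let $k$ be the last level at which its ancestor, or $p$ itself, is alive. Iterating (16) shows that $1+Y_J(p)\ge c\,b^{(J-k)/2}$. A point of level $k$ has at most $Cb^{m(J-k)}$ descendants at level $J$. Since $D=2m+1$, summing (18) gives
$$\Big|\int\Psi(u/\delta)\,d\theta\Big|\le C\delta^{m/2}\sum_{k=0}^Jb^{-(J-k)/2}M_k .$$
Minkowski's inequality and (17) finish the proof. ∎

**Lemma 9.** *Let $f_0,f_1$ be as in Theorem 3. There are $a_0,c_*,c,C>0$ with the following property. Suppose that $0<a\le a_0$, $0<r\le a_0a$, and*
$$nr(ar)^{m/2}\le c_*\qquad\text{or}\qquad na^d\le c_*\ln(1/a).\tag{19}$$
*Then the minimax risk is at least $ca$ over the regular $cr$-rolling sets that satisfy $K(S)\le C$ and $\tau_S(t)\le Ca$ for $t<1/8$.*

*Proof. The sets.* Let $S_0$ be the ball inscribed in $[0,1]^d$, whose volume is $v_d$. In the concentric ball of radius $1/4$, place $N_a\asymp a^{-d}$ disjoint balls of radius $2a$, with centres $x_i$. In the $i$-th ball write $x=x_i+ah^{1/d}\theta$, so that $dx=\omega_da^d\,dh\,d\theta$. Put $\delta=r/a$ and
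$$\psi_{i,g}(x)=\psi\big((h-1-g(\theta))/\delta\big).$$
For $a_0$ small, this function is supported in $\{1/2\le h\le3/2\}$. It has integral zero. Consider the densities
$$f=v_d^{-1}\Big(1+\sum_i\zeta_i\psi_{i,g^{(i)}}\Big)\mathbf 1_{S_0},\qquad\zeta_i\in[-\tfrac12,\tfrac12]\cup\{1\},$$
where the $g^{(i)}$ are independent copies of the function of Lemma 8.

The support $S$ of $f$ is $S_0$ with the shell $\{|h-1-g^{(i)}|<\delta\}$ removed whenever $\zeta_i=1$. On $S$ we have $f_0\le f\le f_1$. Each shell has thickness of order $r$, and its two walls have curvatures at most $C/a$. So $S$ is $cr$-rolling. Each shell adds area of order $a^{d-1}$ and total curvature at most $Ca^{d-2}$. For $t<1/8$, no point of $\partial S_0$ is $t$-crowded.

Consequently, if the number of shells lies between $50a^{2-d}$ and $150a^{2-d}$, then $S$ is in the required class and $|\partial S|-|\partial S_0|\ge ca$. The ball $S_0$ is also in this class.

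*Two priors.* Let $p=100a^{2-d}/N_a\asymp a^2$. Let $k$ be the largest integer with $p\,9^k\le1/2$, so that $k\asymp\ln(1/a)$. Take equally spaced points $u_0,\dots,u_k$ from $-1/2$ to $1/2$. Let $l_j$ be the value at 1 of the $j$-th Lagrange polynomial for these points. Then
$$\sum_jl_ju_j^i=1\quad(0\le i\le k),\qquad\sum_j|l_j|\le\frac{(3k)^k}{k!}\le9^k .$$
Under the first prior, $\zeta_i$ equals $u_j$ with probability $p\,l_j^+$. Under the second, it equals 1 with probability $p$ and $u_j$ with probability $p\,l_j^-$. In both cases the remaining mass, which is at least $1/2$, is added at 0. The $\zeta_i$ are independent of one another and of the $g^{(i)}$.

The two laws have the same moments up to order $k$. The first prior gives no shell. Under the second, Chebyshev's inequality shows that the number of shells lies in the above range with probability at least $0.96$.

*The priors cannot be distinguished.* Observe a Poisson process of intensity $100nf$. It has at least $n$ points with probability at least $0.98$, and then supplies an iid sample of size $n$. Under each prior, its restrictions to the $N_a$ balls are independent. Its law outside them is the same under both priors.

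Fix one ball. Let $\mathcal L_{\zeta,g}$ be the likelihood ratio there with respect to $\zeta=0$, and let $E_0$ denote expectation when $\zeta=0$. Then $E_0[\mathcal L_{\zeta,g}\mathcal L_{\zeta',g'}]=e^{\zeta\zeta'Q}$, where
$$Q=\frac{100n}{v_d}\int\psi_{i,g}\psi_{i,g'}\,dx=Cna^d\delta\int\Psi\Big(\frac{g-g'}\delta\Big)d\theta .$$
Let $\bar{\mathcal L}_1,\bar{\mathcal L}_2$ be the averages of $\mathcal L_{\zeta,g}$ under the two priors. Both are at least $1/2$. So the squared Hellinger distance in this ball is at most
$$E_0(\bar{\mathcal L}_1-\bar{\mathcal L}_2)^2\le4\sum_{j>k}\frac{E|Q|^j}{j!},$$
where we expanded the exponential and used the matching of moments.

Under either condition in (19), $E|Q|^j/j!\le(Cc_*)^j$ for $j>k$. In the first case this is Lemma 8, because $a^d\delta^{1+m/2}=r(ar)^{m/2}$. In the second, $|Q|\le Cna^d\le Cc_*k$ and $j!\ge(j/e)^j$.

The total squared Hellinger distance is therefore at most $Ca^{-d}(Cc_*)^{k+1}$. Since $k\asymp\ln(1/a)$, this is at most $1/100$ for a small $c_*$. The two error probabilities of any test between the priors then add up to at least $0.9$.

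Given an estimator, use the test that compares it with $|\partial S_0|+ca/2$. The exceptional events above contribute at most $0.08$ to the sum of its error probabilities. So, for some admissible pair $(S,f)$, the estimator errs by at least $ca/2$ with probability at least $0.4$. ∎

We now conclude the proof of Theorem 3. For $0<s<1$, take $a=c'a_n(s,w)$ and $r=a_0wa^{1/s}$, with $c'$ small. Then $r\le a_0a$, and
$$nr(ar)^{m/2}\le nw^{(d+1)/2}a^{(d+1+s(d-1))/(2s)}\le c_* .$$
For $s=w=1$, take $a=c'(\ln n/n)^{1/d}$ and $r=a_0a$. The second condition in (19) then holds for large $n$.

In both cases the sets of Lemma 9 satisfy $\tau_S(t)=0$ for $t<cr/4$, $\tau_S(t)\le Ca$ for $t<1/8$, and $\tau_S(t)\le C$ for all $t$. Since $a\le(r/w)^s/a_0$ and $w\le1$, they belong to $\mathcal S_{s,w}(L_0)$ for some $L_0=L_0(d)$. Lemma 9 gives the lower bounds. ∎

### 6.4 Proof of Corollary 2

A set of $\mathcal R(L,\alpha)$ satisfies $\tau_S(t)\le\sqrt d\,L\,\mathbf 1\{t\ge\alpha/4\}$. It therefore belongs to $\mathcal S_{1/2,w}(L)$ with $w=\alpha/(4d)$. If $n\alpha_n^{(d+1)/2}\to\infty$, the risk tends to zero by Corollary 1.

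Suppose instead that $n\alpha_n^{(d+1)/2}$ is bounded along a subsequence. Apply Lemma 9 with $r=\alpha_n/c$ and a constant $a$ so small that the first condition in (19) holds. Since $\alpha_n\to0$ along the subsequence, $r\le a_0a$ eventually. The risk then stays above $ca$. ∎
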